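# Integer Programming: Evaluation with Small Coefficients Suffices for Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an integer program whose $n$ variables take values in $\{0,\ldots,U-1\}$. For every fixed $\theta>0$, we give a deterministic oracle-polynomial algorithm that constructs an optimal solution from optimal values alone and enlarges the objective function coefficients by a factor of only $O(nU^{2+\theta})$. The reduction of Orlin, Punnen and Schulz uses the factor $U^{2n+1}$. For polynomially bounded $U$ we achieve $O(nU^2)$. If $U\ge4$ and $n\ge 6\lceil\log_2(nU)\rceil^2$, a factor of $\Omega(nU^2/\log^5(nU))$ is necessary, even with randomization and unlimited oracle calls. Our reduction extends the equivalence of optimization and evaluation to pseudo-polynomial algorithms and, for nonnegative costs and polynomially bounded variables, to fully polynomial-time approximation schemes.

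## 1 Introduction

Suppose that we can compute the optimal value of an integer program, but only for objective functions with moderate coefficients. Can we still find an optimal solution? Crescenzi and Silvestri [5] compared the complexity of computing optimal values with that of constructing optimal solutions, and Schulz [12] treated both tasks in his study of equivalent problems in 0/1-integer programming. Orlin, Punnen and Schulz [11, Theorem 1] proved polynomial-time equivalence for general integer programs. In their setting, a set $X\subseteq\{0,\ldots,U-1\}^n$ is known only through an *evaluation oracle*, which maps $d\in\mathbb Z^n$ to $\min\{dx:x\in X\}$. They minimize $cx$ over $X$ with $n+1$ calls, after multiplying $c$ by $U^{2n+1}$ and adding a lexicographic perturbation.¹ The coefficients are therefore exponential in $n$, even if $c$ and $U$ are small. Such a reduction does not preserve pseudo-polynomial running times, and it does not apply when optimal values are known only to inverse-polynomial relative accuracy.

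Two ways to avoid exponential coefficients are known. In a 0/1-integer program, one can fix the variables one at a time by penalties. For larger $U$, however, a linear penalty cannot hold a variable at a value in the interior of its range. Alternatively, one can perturb $c$ at random, as in the isolation lemma of Mulmuley et al. [9] and its extension to integer vectors by Klivans and Spielman [8]. This gives a randomized reduction with coefficients $O(n^2U^2C)$, where $C:=\max\{1,\|c\|_\infty\}$. No polynomial-size list of polynomially bounded weight vectors isolates a solution in every feasible set (see [1,4]). Derandomizations exist in special settings. Gurjar et al. [7] obtained quasi-polynomial weights for 0/1-polytopes with totally unimodular faces, and Arvind et al. [2] reduced search to weighted decision in catalytic logspace for 0/1-witnesses.

In this paper we give a deterministic reduction with small coefficients that works for every $X\subseteq\{0,\ldots,U-1\}^n$. For any fixed $\theta>0$, it runs in oracle-polynomial time and uses coefficients of absolute value at most $6nU^{2+\theta}C$. The number of bits added to the largest coefficient thus drops from $\Theta(n\log U)$ to $O(\log n+\log U)$. The price is a larger number of calls, $O(n^{2+2/\theta}\log U)$, which is still independent of $c$. With $O(n^2U^2)$ calls, the coefficients are at most $3nU^2C$. This is smaller, by a factor of order $n$, than what the random perturbation gives.

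We also prove that neither exponent in $nU^2$ can be lowered. Let $U\ge4$, let $C$ be a power of two, and let $n$ be at least a suitable constant times $\log^2(nU)+\log C$. We construct two integer linear programs that have no common optimal solution, but whose evaluation oracles agree on all vectors with coefficients up to $\Omega(nU^2C/\log^5(nU))$. If $n\ge2U$ and arbitrary feasible sets are allowed, as in the oracle model above, the logarithmic factor disappears. In that case our polynomial-time algorithm is optimal in coefficient size up to a constant factor.

The method has two further uses. For nonnegative variables and a finite optimum, it needs no upper bounds at all, and its cost depends on the size of the smallest optimal solution. For nonnegative costs and polynomially bounded $U$, it turns a fully polynomial-time approximation scheme for the optimal value into one that produces solutions.

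Section 2 presents the reduction, and Sect. 3 proves the lower bounds. We turn to unbounded integer programs in Sect. 4 and to approximate evaluation in Sect. 5.

¹ A standard variant calls the oracle once, with $U^nc+(U^{n-1},\ldots,U,1)$, and reads the solution from the last $n$ base-$U$ digits of the answer. Its coefficients are exponential as well.

## 2 Evaluation with Small Coefficients versus Optimization

Throughout, $X\subseteq\mathbb Z^n_+$ is nonempty, $v(d):=\inf\{dx:x\in X\}$, and $U\ge2$ is an integer. We write $e_j$ for the $j$-th unit vector and $\mathbf 1$ for the all-ones vector. A *query* is an integer vector passed to the oracle. Our main theorem trades the number of queries against their size.

**Theorem 1.** *Let $X\subseteq\{0,\ldots,U-1\}^n$ be given by $U$ and an evaluation oracle, and let $c\in\mathbb Z^n$. For every integer $k\ge1$, an optimal solution of $\min\{cx:x\in X\}$ can be computed deterministically with $O(kn^2U^{2/k})$ queries, each of the form*

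$$\lambda c+p,\qquad\text{where } 1\le\lambda\le(4n)^kU^2\text{ and }\|p\|_1\le\lambda/U. \tag{1}$$

*Moreover, suitable choices of $k$ give the following.*

*(a) For every fixed rational $\theta>0$, there is an oracle-polynomial algorithm that makes $O(n^{2+2/\theta}\log U)$ queries $d$, all with $\|d\|_\infty\le6nU^{2+\theta}C$.*

*(b) There is an algorithm that makes $O(n^2U^2)$ queries $d$ of the form (1), all with $\lambda\le 2nU^2$ and $\|d\|_\infty\le3nU^2C$. It is oracle-polynomial if $U$ is polynomially bounded.*

As in [11], we read a solution from differences of optimal values. This is possible at any point where the second differences of the concave function $v$ vanish in all coordinate directions. To find such a point, we add a convex quadratic to $v$. A large second difference of $v$ then yields a unit step that decreases the sum, while the quadratic keeps the walk close to its starting point. Repeating this on finer and finer scales drives the second differences to zero.²

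Call $d\in\mathbb Z^n$ *admissible* if all $2n$ values $v(d\pm e_j)$ are finite. This is automatic for bounded $X$; the general case is needed in Sect. 4. If $d$ is admissible and $\|p\|_1\le1$, then $v(d+p)$ is finite, because $d+p$ is a convex combination of the vectors $d\pm e_j$. For admissible $d$, define the integers

$$\alpha_j(d):=v(d+e_j)-v(d),\qquad \beta_j(d):=v(d)-v(d-e_j),$$

and the *spread* $\sigma(d):=\max_j\,(\beta_j(d)-\alpha_j(d))$. All of them can be computed with $2n+1$ queries. The next lemma is a two-sided form of [11, Lemma 3].

² The quadratic term is related to the classical fact that a point of $X$ farthest from a given center is an exposed point of the convex hull of $X$. Felzenszwalb et al. [6] study the corresponding iteration with an optimization oracle. The refinement of scales is in the spirit of bit scaling; see [11, Sect. 3].

**Lemma 2.** *Let $d$ be admissible, let $x\in X$, and let $g:=dx-v(d)$. Then, for every $j$,*

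$$\alpha_j(d)-g\le x_j\le\beta_j(d)+g.$$

*In particular, if $\sigma(d)<1$, then $\alpha(d)$ is the unique optimal solution for $d$.*

*Proof.* The two inequalities restate $v(d+e_j)\le dx+x_j$ and $v(d-e_j)\le dx-x_j$. Since $d$ is integral and $v(d)$ is finite, an optimal solution $x$ exists. It has $g=0$, so $\alpha(d)\le x\le\beta(d)$. If $\sigma(d)<1$, integrality forces $x=\alpha(d)$. □

The randomized reduction mentioned in the introduction is easy to state in these terms. Let $X\subseteq\{0,\ldots,U-1\}^n$. Since $\beta_j(d+e_j)=\alpha_j(d)$, the nonnegative numbers $\beta_j-\alpha_j$ sum to less than $U$ over consecutive values of $d_j$. Hence a uniformly random $p\in\{1,\ldots,2nU\}^n$ gives $\sigma(2n^2U^2c+p)=0$ with probability at least $1/2$.

We replace the random choice by the following procedure. Its input is an admissible vector $d$ and positive integers $T$ and $\rho$. With $M:=2n\rho$ and $z:=(\alpha(d)+\beta(d))/2$, it uses the potential

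$$\Phi(w):=v(Md+w)-Mv(d)-zw+\frac T4\|w\|_2^2 .$$

**Procedure REFINE$(d,T,\rho)$**

**begin**
&emsp;$w:=0$
&emsp;**while** some index $j$ satisfies $\beta_j(Md+w)-\alpha_j(Md+w)\ge T$ **do**
&emsp;&emsp;take the smallest such $j$
&emsp;&emsp;**if** $\Phi(w+e_j)\le\Phi(w-e_j)$ **then** $w:=w+e_j$ **else** $w:=w-e_j$
&emsp;**endwhile**
&emsp;output $Md+w$
**end**

**Lemma 3.** *Suppose that $\sigma(d)\le\rho T$. Then REFINE stops after at most $n\rho^2$ iterations, and $\|w\|_1\le M-1$ holds throughout. The output is admissible and has spread less than $T$.*

*Proof.* We first bound $\Phi$ from below. Let $\omega:=\|w\|_1\le M$, let $x\in X$, and put $g:=dx-v(d)\ge0$. By Lemma 2, $|x_j-z_j|\le\rho T/2+g$ for all $j$. Therefore

$$(Md+w)x-Mv(d)-zw=Mg+w(x-z)\ge(M-\omega)g-\frac{\omega\rho T}2\ge-\frac{\omega\rho T}2 .$$

Taking the infimum over $x$ and using $\|w\|_2^2\ge\omega^2/n$, we obtain

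$$\Phi(w)\ge\frac T{4n}\,\omega(\omega-M)\ge-\frac T4\,n\rho^2\qquad\text{whenever }\omega\le M. \tag{2}$$

Now consider an iteration that starts with $\|w\|_1\le M-1$ and $\Phi(w)\le0$. Both conditions hold initially, as $\Phi(0)=0$. The first one makes $Md+w$ admissible. For the chosen index $j$,

$$\Phi(w+e_j)+\Phi(w-e_j)-2\Phi(w)=\alpha_j(Md+w)-\beta_j(Md+w)+\frac T2\le-\frac T2 .$$

Hence the iteration decreases $\Phi$ by at least $T/4$. The new vector $w$ has $\|w\|_1\le M$ and $\Phi(w)<0$. The first inequality in (2) excludes $\|w\|_1=M$, so both conditions are maintained. By the second inequality in (2), there are at most $n\rho^2$ iterations. The bound on the spread of the output is the stopping condition. □

**Lemma 4.** *Let an admissible vector $d^0$ and positive integers $k$ and $W\ge\sigma(d^0)$ be given. Put $\rho:=\lceil W^{1/k}\rceil$ and $M:=2n\rho$, so that $M^k\le(4n)^kW$. With $O(kn^2W^{2/k})$ queries one can compute a vector $d^k$ that has a unique optimal solution, together with that solution. The vector $d^k$ and all queries have the form $M^id^0+p$ with $0\le i\le k$ and $\|p\|_1\le M^i$.*

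*Proof.* For $i=1,\ldots,k$, let $d^i$ be the output of REFINE$(d^{i-1},\rho^{k-i},\rho)$. We have $\sigma(d^0)\le\rho^k$. By Lemma 3 and induction, $d^i$ is admissible and $\sigma(d^i)<\rho^{k-i}$ for $i\ge1$. By Lemma 2, $\alpha(d^k)$ is the unique optimal solution for $d^k$. Each of the $k$ phases makes $O(n^2\rho^2)$ queries, and $\rho\le2W^{1/k}$.

Write $d^i=M^id^0+p^i$. Then $p^0=0$ and $\|p^i\|_1\le M\|p^{i-1}\|_1+M-1$, so $\|p^i\|_1\le M^i-1$. The same bound holds for every intermediate vector $Md^{i-1}+w$ of phase $i$. Each query equals one of these vectors or differs from one of them by some $\pm e_j$. □

*Proof of Theorem 1.* Since $0\le x_j\le U-1$ on $X$, we have $\alpha_j(d)\ge0$ and $\beta_j(d)\le U-1$ for every $d$. We may therefore apply Lemma 4 with $d^0:=Uc$ and $W:=U$. All queries and the vector $d^k$ have the form (1), with $\lambda=M^iU$. Let $x$ be the optimal solution for $d^k=\lambda c+p$. If some $y\in X$ had $cy\le cx-1$, then

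$$d^k(y-x)\le-\lambda+\frac\lambda U(U-1)<0,$$

a contradiction. Hence $x$ is optimal for $c$. Apart from the oracle calls, the running time is polynomial in the stated bound on the number of queries and in the encoding lengths of $c$ and $U$.

A vector of the form (1) has entries of absolute value at most $\frac32\lambda C$. For (a), let $k$ be the least positive integer with $(4n)^k\ge U^\theta$. Then

$$k=O(\log U),\qquad U^{2/k}\le(4n)^{2/\theta},\qquad (4n)^k\le4nU^\theta .$$

For (b), take $k=1$. Then $M=2nU$ and $\lambda\le2nU^2$. □

With $c=0$, the algorithm in (a) finds a weight vector of $\ell_1$-norm at most $4nU^{1+\theta}$ that has a unique minimizer in $X$. Adaptive access to optimal values can thus replace the randomness in the isolation lemma. Theorem 1 also has the following immediate consequence.

**Corollary 5.** *Consider a family of feasible sets $X\subseteq\{0,\ldots,U-1\}^n$ with arbitrary integer objective function vectors $c$. Evaluation has a deterministic algorithm with running time polynomial in $n$, the input size, $U$ and $C$ if and only if optimization has one.*

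## 3 Coefficient Size and Indistinguishable Instances

We call a set *polyhedral* if it consists of all integer points of a polytope. These are the feasible sets of bounded integer linear programs, with no limit on the number of constraints.

**Theorem 6.** *There is an absolute constant $\gamma>0$ with the following property. Let $U\ge4$, let $C=2^t$ for an integer $t\ge0$, let $n\ge2(t+1)$, and put $r:=\lceil\log_2(nU)\rceil$. In each case below, there are a vector $c\in\mathbb Z^n$ with $\|c\|_\infty=C$ and nonempty sets $X^0,X^1\subseteq\{0,\ldots,U-1\}^n$ that have no common optimal solution for $c$, but whose evaluation oracles agree on every query $d$ with $\|d\|_\infty\le D$.*

*(a) $D=\gamma nUC$, and both sets are polyhedral.*

*(b) $D=\gamma nU^2C/r^5$, and both sets are polyhedral, provided that $n\ge6r^2$.*

*(c) $D=\gamma nU^2C$, provided that $n\ge2U$.*

An algorithm restricted to such queries has the same output distribution on both instances. On one of them it is therefore correct with probability at most $1/2$, however many queries it makes.

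One factor $U$ in (b) and (c) is needed to tell the two sets of optimal solutions apart. The other is needed to keep non-optimal solutions from interfering. We begin with the latter. Put

$$m:=n-t-1\ge n/2,\qquad s:=\lfloor U/4\rfloor\ge U/8,\qquad H:=U-1-2s\ge U/4 .$$

Call two disjoint nonempty sets $Y^0,Y^1\subseteq\{0,\ldots,H\}^m$ *$L$-twins* if every $w\in\mathbb Z^m$ with $\|w\|_1<L$ has the same minimum over both.

**Lemma 7.** *If $L$-twins exist, then there are $c$, $X^0$ and $X^1$ as in Theorem 6 with $D=sLC$. If the twins are polyhedral, then $X^0$ and $X^1$ can be chosen polyhedral.*

*Proof.* Index the last $t+1$ coordinates by $0,\ldots,t$, and let $q^h:=e_h-\sum_{l<h}e_l\in\mathbb Z^{t+1}$. Define

$$E:=\{0,\ldots,U-1\}^m\times\{\mathbf 1+q^0,\ldots,\mathbf 1+q^t\},\qquad X^i:=\big((s\mathbf 1+Y^i)\times\{\mathbf 1\}\big)\cup E .$$

Let $c$ be zero on the first $m$ coordinates and $(1,2,\ldots,2^t)$ on the others. Each point of $E$ costs one more than each of the remaining points. The sets of optimal solutions are therefore $(s\mathbf 1+Y^i)\times\{\mathbf 1\}$, and they are disjoint.

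Suppose that the oracles differ on $d=(w,f)$. Then $w$ has different minima over $Y^0$ and $Y^1$, so $\|w\|_1\ge L$. The smaller of the two optimal values is attained at a point $(y,\mathbf 1)$ that is strictly better than every point of $E$. Since $s\le y_j\le U-1-s$, we can move each $y_j$ by $s$ against the sign of $w_j$ without leaving $\{0,\ldots,U-1\}$. This lowers $wy$ by $s\|w\|_1$. Comparing with the resulting points of $E$ gives $fq^h>sL$, that is,

$$f_h>sL+\sum_{l<h}f_l\qquad\text{for }h=0,\ldots,t.$$

By induction, $f_h>2^hsL$. Hence $\|d\|_\infty>sLC$.

Finally, replacing $X^i$ by the set of integer points in its convex hull does not change its oracle. If $Y^i$ is polyhedral, it does not change the optimal solutions either. □

Parity arguments will give the twins for (a) and (c). Case (b) is harder, because two wide polytopes with nearly the same support function tend to share an integer point. We will place one polytope in a hyperplane and the other very close to it, strictly on one side. This requires a short list of vectors of which many are orthogonal to any given small vector. Related coverings of lattice points by hyperplanes were studied by Bárány et al. [3].

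**Lemma 8.** *Let $b$, $r$ and $K$ be positive integers with $2K\le2^r$. There is a list of $8Krb$ vectors in $\{-1,0,1\}^b$ such that, for every $f\in\mathbb Z^b$ with $\|f\|_1<K$, the members orthogonal to $f$ span a subspace of $\mathbb R^b$ of codimension less than $r$.*

*Proof.* Draw $N:=8Krb$ vectors independently, each as $g=y-y'$ with $y,y'$ independent and uniform in $\{0,1\}^b$. Fix $f$. Since $fy$ takes at most $K$ values, the Cauchy–Schwarz inequality gives $\Pr[fg=0]\ge1/K$. An affine subspace of dimension $h$ contains at most $2^h$ points of $\{0,1\}^b$, because some $h$ coordinates determine the others (cf. [10]). Hence $\Pr[g\in S]\le2^{-r}\le1/(2K)$ for every subspace $S$ of codimension at least $r$.

Let $S_i$ be the span of those among the first $i$ vectors that are orthogonal to $f$. Put $\xi_i:=2^{\operatorname{codim}S_i}$ if $\operatorname{codim}S_i\ge r$, and $\xi_i:=0$ otherwise. This sequence is nonincreasing. If $\xi_i>0$, the next vector is orthogonal to $f$ and lies outside $S_i$ with probability at least $1/(2K)$. In that event $\xi_{i+1}\le\xi_i/2$. Thus

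$$\Pr[\xi_N>0]\le\mathbb E[\xi_N]\le2^b\Big(1-\frac1{4K}\Big)^N\le2^be^{-2rb}.$$

There are at most $(2K)^b\le2^{rb}$ vectors $f$, and $2^{rb+b}e^{-2rb}<1$. Some list therefore works for all of them. □

**Lemma 9.** *Let $r=\lceil\log_2(nU)\rceil$, and suppose that $n\ge6r^2$ and $H\ge48r^3$. Then polyhedral $L$-twins exist with $L=\Omega(nU/r^5)$.*

*Proof.* Put

$$b:=2r^2,\qquad K:=\Big\lfloor\frac H{48r^3}\Big\rfloor,\qquad \nu:=\Big\lfloor\frac m{b+1}\Big\rfloor,\qquad L:=\frac{\nu K}3,\qquad\delta:=2^{-r}.$$

The assumptions give $K\ge1$ and $\nu\ge1$, so $L=\Omega(nU/r^5)$. Also $2K\le2^r$ and $\delta L\le1$.

Let $B$ be the $(b+1)\times b$ matrix with columns $2e_i-e_{i+1}$. It has rank $b$, and its columns are orthogonal to $(1,2,\ldots,2^b)$. Select $\nu$ disjoint blocks of $b+1$ coordinates each. Let $a\in\mathbb Z^m$ equal $(1,2,\ldots,2^b)$ on each block and zero elsewhere. For each block and each vector $\tilde g$ in the list of Lemma 8, form the vector that equals $B\tilde g$ on that block and zero elsewhere. Call the resulting list $G$. Then $ag=0$ for all $g\in G$, and

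$$\sum_{g\in G}|g_j|\le3\cdot8Krb=48Kr^3\le H\qquad\text{for all }j.$$

With $y^0_j:=\sum_{g\in G}\max\{0,-g_j\}$, the zonotope

$$Z:=\Big\{y^0+\sum_{g\in G}\tau_gg\;:\;0\le\tau_g\le1\Big\}$$

thus lies in $[0,H]^m$ and in the hyperplane $ay=ay^0$. Define

$$Y^0:=Z\cap\mathbb Z^m,\qquad Y^1:=\big\{y\in(Z+[-\delta,\delta]^m)\cap\mathbb Z^m\;:\;ay\ge ay^0+1\big\}.$$

These sets are polyhedral and disjoint. Since $\delta<1$, both lie in $\{0,\ldots,H\}^m$.

Let $w\in\mathbb Z^m$ with $\|w\|_1<L$. The minimum $\mu$ of $w$ over $Z$ is attained at $y^*:=y^0+\sum_{wg<0}g\in Y^0$, so it is an integer. Every $y\in Y^1$ satisfies $wy\ge\mu-\delta\|w\|_1>\mu-1$, and hence $wy\ge\mu$. We must find a point of $Y^1$ with value $\mu$. For $w=0$ this also shows that $Y^1$ is nonempty.

The restriction $w'$ of $w$ to some block has $\|w'\|_1<K/3$. Then $f:=B^{\mathsf T}w'$ has $\|f\|_1<K$. By Lemma 8, the members of $G$ that belong to this block and are orthogonal to $w$ span a subspace $S\subseteq\mathbb R^{b+1}$ of codimension at most $r$.

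Project the points of $\{0,1\}^{b+1}$ orthogonally onto $S^\perp$. The images lie in a ball of radius $\sqrt{b+1}/2$. If all their pairwise distances exceeded $\delta$, a comparison of volumes would give

$$2^{b+1}\le\big(1+2^r\sqrt{b+1}\big)^r\le2^{2r^2}=2^b,$$

where we used $\sqrt{2r^2+1}\le2^r-1$ for $r\ge2$. This is impossible. Hence the difference $q$ of two distinct 0/1-vectors is within Euclidean distance $\delta$ of $S$. Extend $q$ by zeros outside the block. Binary expansions are unique, so $aq\ne0$, and after a change of sign we have $aq\ge1$.

Write $q=\sum_{wg=0}\tau_gg+\Delta$ with real $\tau_g$ and $\|\Delta\|_\infty\le\delta$, and let

$$y:=y^*+q-\sum_{wg=0}\lfloor\tau_g\rfloor g=y^*+\sum_{wg=0}(\tau_g-\lfloor\tau_g\rfloor)g+\Delta .$$

The first expression shows that $y$ is integral and that $ay\ge ay^0+1$. The second shows that $y\in Z+[-\delta,\delta]^m$ and that $|wy-\mu|=|w\Delta|<1$. Thus $y\in Y^1$ and $wy=\mu$. □

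*Proof of Theorem 6.* By Lemma 7, it suffices to exhibit suitable twins.

(a) Let $Y^0$ and $Y^1$ consist of the vectors in $\{0,1\}^m$ with an even and an odd number of ones, respectively. Every set of 0/1-vectors is polyhedral. If $\|w\|_1<m$, then some $w_j$ is zero. Flipping coordinate $j$ exchanges $Y^0$ and $Y^1$ and preserves $wy$. So these sets are $m$-twins.

(b) If $H\ge48r^3$, use Lemma 9. Otherwise $U<192r^3$, and the twins from (a) already give the bound.

(c) Select $\nu:=\lfloor m/(H+1)\rfloor\ge1$ disjoint blocks of $H+1$ coordinates each. Consider the vectors that are a permutation of $(0,\ldots,H)$ on each block and zero elsewhere. Put such a vector in $Y^0$ if the product of the signs of its $\nu$ permutations is $1$, and in $Y^1$ otherwise. If $w$ has two equal entries in one block, swapping those coordinates exchanges $Y^0$ and $Y^1$ and preserves $wy$. If it does not, then $w$ has $H+1$ distinct integer entries in each block, so $\|w\|_1\ge\nu\lfloor(H+1)^2/4\rfloor$. The two sets are therefore $L$-twins with $L=\Omega(nU)$. □

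For polynomially bounded $U$, Theorem 1(b) matches case (b) up to a polylogarithmic factor and case (c) up to a constant factor. For larger $U$, we do not know whether a deterministic oracle-polynomial algorithm can avoid the factor $U^\theta$ in Theorem 1(a).

## 4 Evaluation and Unbounded Integer Programs

The oracle reduction in [11] takes upper bounds on the variables as part of its input. Lemma 4 needs only a bound on the initial spread, and the oracle itself can supply one.

**Theorem 10.** *Let $X\subseteq\mathbb Z^n_+$ be a possibly infinite set given by an evaluation oracle, and let $c\in\mathbb Z^n$ have finite optimal value. Let $R$ be the least $\ell_1$-norm of an optimal solution. For every fixed rational $\theta>0$, an optimal solution can be found deterministically, without knowledge of $R$, in oracle time polynomial in $n$, $\log C$ and $\log(R+2)$. The algorithm makes $O(n^{2+2/\theta}\log(R+2))$ queries. Each has finite optimal value and coefficients of absolute value $O(n(R+1)^{2+\theta}C)$.*

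*Proof.* Write $g(x):=cx-v(c)$, a nonnegative integer. We first determine $R$. For a positive integer $h$, let

$$\phi(h):=v(hc+\mathbf 1)-hv(c)=\min_{x\in X}\big(hg(x)+\|x\|_1\big).$$

Then $\min\{h,R\}\le\phi(h)\le R$. Hence $\phi(h)<h$ exactly if $h>R$, and in that case $\phi(h)=R$. Trying $h=1,2,4,\ldots$ reveals $R$ after $O(\log(R+2))$ queries, all with $h\le2R+1$.

Now put $W:=3R+1$ and $d^0:=Wc+2\cdot\mathbf 1$. For real $p$ with $\|p\|_1\le1$ and for $x\in X$,

$$Wg(x)\le(d^0+p)x-Wv(c)\le Wg(x)+3\|x\|_1 .$$

It follows that $0\le v(d^0+p)-Wv(c)\le3R<W$. Thus $d^0$ is admissible, and every minimizer of $d^0+p$ has $g(x)=0$. Moreover, $\beta_j(d^0)\le3R$, and $\alpha_j(d^0)\ge0$ because $X\subseteq\mathbb Z^n_+$. So $\sigma(d^0)\le W$.

Apply Lemma 4 with the least positive integer $k$ such that $(4n)^k\ge W^\theta$. The solution it returns minimizes $d^0+p$ for some $p$ with $\|p\|_1\le1$, so it is optimal for $c$. The number of queries is bounded as in Theorem 1(a). Their coefficients have absolute value at most $M^k(WC+3)\le4nW^{1+\theta}(WC+3)$. □

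## 5 Approximate Evaluation and $\epsilon$-Optimization

We now restrict attention to nonnegative objective function vectors. A solution $x\in X$ is *$\epsilon$-optimal* if $cx\le(1+\epsilon)v(c)$. An *$\eta$-evaluation oracle* accepts only vectors $d\in\mathbb Z^n_+$ and returns a rational number $\tilde v(d)$ with $v(d)\le\tilde v(d)\le(1+\eta)v(d)$. After the usual rounding of costs, the optimal values of our queries are so small that such an oracle determines them exactly.

**Theorem 11.** *Let $X\subseteq\{0,\ldots,U-1\}^n$, $c\in\mathbb Z^n_+$, and let $0<\epsilon\le1$ be rational. An $\epsilon$-optimal solution can be computed deterministically with $O(n^2U^2)$ calls of an $\eta$-evaluation oracle, where $\eta:=\epsilon/(13n^2U^3)$.*

*Proof.* We first construct an integer vector $\bar c\ge\mathbf 1$ with $v(\bar c)\le3nU/\epsilon$ whose optimal solutions are $\epsilon$-optimal for $c$. Call the oracle on $c$.

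**Case 1: $\tilde v(c)=0$.** Then $v(c)=0$. Put $\bar c_j:=1$ if $c_j=0$, and $\bar c_j:=nU$ otherwise. For $x\in X$, we have $\bar cx<nU$ exactly if $cx=0$. Hence $\bar c$ has both properties.

**Case 2: $\tilde v(c)>0$.** Put $\mu:=\epsilon\tilde v(c)/(2nU)$ and $\bar c_j:=\lfloor c_j/\mu\rfloor+1$. Then $cx\le\mu\bar cx\le cx+\mu nU$ for all $x\in X$. Since $\tilde v(c)\le2v(c)$, an optimal solution $x$ for $\bar c$ satisfies

$$cx\le\mu v(\bar c)\le v(c)+\mu nU\le(1+\epsilon)v(c).$$

Also $v(\bar c)\le v(c)/\mu+nU\le3nU/\epsilon$.

Now run the algorithm of Theorem 1(b) on $\bar c$. Each query is $d=\lambda\bar c+p$ with $\lambda\le2nU^2$ and $\|p\|_\infty\le\lambda/2$. Since $\bar c\ge\mathbf 1$, we have $0\le d\le2\lambda\bar c$. The oracle therefore accepts $d$, and $v(d)\le12n^2U^3/\epsilon$. It follows that $\eta v(d)<1$, so $v(d)=\lfloor\tilde v(d)\rfloor$. Every query can thus be answered exactly. □

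**Corollary 12.** *Consider a family of feasible sets $X\subseteq\{0,\ldots,U-1\}^n$, with $U$ polynomially bounded in the input size and with arbitrary nonnegative integer objective function vectors. The minimum value has a deterministic fully polynomial-time approximation scheme if and only if the minimization problem has one.*

In the oracle model, a polynomial dependence of $1/\eta$ on $n$ and $U$ is unavoidable. For $U\ge3$, split $\{U-2,U-1\}^n$ into two sets according to the parity of the number of entries equal to $U-1$. For $d\ge0$, their optimal values are $(U-2)\|d\|_1$ and $(U-2)\|d\|_1+\min_jd_j$. If $\eta\ge1/(n(U-2))$, the second number is a valid answer for both sets. With such an oracle, no algorithm can be sure of returning even a feasible solution.
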